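# Even on the standard Gaussian: in high dimension, more data can make *k*-means worse

Claude

*Autonomous unpublished manuscript*

**Abstract**
Loog, Krijthe and Bicego showed that the expected test risk of 2-means can rise when a training point is added. Their examples are three-point distributions tuned to the sample size. We show that nonmonotonicity also occurs without any tuning of the distribution. For exact $k$-means on the standard Gaussian in $\mathbb R^d$, training on $k+\lfloor k^{0.666}\rfloor$ points is worse in expectation than training on $k+\lfloor k^{0.65}\rfloor$ points, provided that $\Lambda\log k\le d\le k^{1/\Lambda}$ for a large absolute constant $\Lambda$. With other exponents and constants, the same holds for i.i.d. sub-Gaussian features of any nondegenerate law other than a fair two-point law. When $d=\lceil\Lambda\log k\rceil$, the increase is a small but constant fraction of the risk. These results require large $k$, and they follow from an explicit asymptotic formula for the learning curve just beyond sample size $k$. For $k=2$, we show that more data can nearly double the excess risk on a suitably scaled, balanced mixture of two spherical Gaussians with unequal variances, when the dimension far exceeds the sample size.

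**Keywords** Learning curve · *k*-Means clustering · Monotonicity · Double descent · Hubness · Random matching

## 1 Introduction

A learning curve records the expected test performance of a learner as a function of the training set size. Such curves need not improve steadily. The best-known exception is double descent, in which performance deteriorates near the sample size where a model stops fitting its training data exactly (Vallet et al., 1989; Belkin et al., 2019). Loog et al. (2019) showed that empirical risk minimization can also deteriorate at arbitrarily large sample sizes.

Loog et al. (2023) brought this question to clustering. They proved that 1-means is monotonic and that, for every $N\ge14$, there is a distribution on which 2-means does worse with $N+1$ points than with $N$. This distribution has two atoms at distance $2/N$ and a distant third atom of mass $1/(4N^2)$. They left $k>2$ open, conjectured that discreteness is inessential, and asked what evidence we have that such behavior is absent from ordinary problems.

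This raises the question of how benign a counterexample can be. One might expect symmetry, log-concavity or independent features to restore monotonicity. The standard Gaussian has all of these properties, and we show that it is a counterexample.

### 1.1 Contributions and outline

Our main results concern large $k$ and i.i.d. sub-Gaussian features, in dimensions with $\log k\ll d=k^{o(1)}$. We determine the learning curve, to second order, at sample sizes $k+k^\beta$ for $\beta$ below an explicit critical value. Unless the features follow a fair two-point law, the curve first falls and then rises. In particular, it does so on the standard Gaussian and on the uniform distribution on a cube. The cause is that the optimal clustering breaks up its most useful clusters as data are added.

A simpler result treats $k=2$ at large sample sizes. On a high-dimensional Gaussian mixture, the excess risk jumps upward at the sample size where 2-means starts to recover the components.

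Section 2 fixes notation and discusses related work. Section 3 states the results and proves the one for $k=2$. Section 4 proves the main results, and Section 5 discusses their scope.

## 2 Preliminaries and additional related work

### 2.1 Empirical risk minimization and *k*-means

Let $S_N=(x_1,\dots,x_N)$ be an i.i.d. sample from a distribution $D$ on $\mathbb R^d$. A set $m$ of at most $k$ means has risk
$$R_D(m)=\mathbb E_{x\sim D}\min_j\|x-m_j\|^2,$$
and $R^*$ denotes the infimum of this risk. As in Loog et al. (2023), the learner $A_k$ returns a global minimizer of the empirical risk with as few means as possible. Remaining ties may be broken by any measurable rule.

Every returned mean is the centroid of a cluster of training points. If the sample has at least $k$ distinct points, these clusters form an *optimal partition*: a partition into $k$ nonempty clusters with the least within-cluster sum of squares.

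### 2.2 Monotonicity

The learning curve is $E_k(N)=\mathbb E\,R_D(A_k(S_N))$. The learner is *monotonic on $D$* if this sequence is nonincreasing. It is *globally monotonic* if this holds for all $D$ with finite second moment, and *weakly monotonic* if it holds for all such $D$ from some common sample size onward (Viering et al., 2019).

If $D$ has mean zero and identity covariance, then
$$R_D(A_k(S_N))\le d+\min_j\|m_j\|^2\le d+\frac1N\sum_{i=1}^N\|x_i\|^2,\qquad\text{so}\qquad E_k(N)\le2d.\tag{1}$$

### 2.3 Learning curves and high dimension

Bounds on the excess risk of $k$-means (e.g., Biau et al., 2008; Klochkov et al., 2021) do not determine whether its curve rises. For Gaussian data, Sellke and Yin (2025) prove that maximum likelihood estimation of the mean and covariance is monotonic. Lederman et al. (2026) show that Lloyd's algorithm gets stuck on high-dimensional noisy data, whereas we study the global minimizer.

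Canas et al. (2012) show that the test risk can increase with $k$. They observe that, on a high-dimensional unit sphere, one midpoint has risk about $3/2$, while two sample points have risk about 2. This observation explains the leading term in our Theorem 3. The dependence on $N$ lies in the next term. We know of no earlier proof that $k$-means is nonmonotonic in $N$ on a Gaussian or any other log-concave distribution.

Our analysis uses several established ideas. High-dimensional samples are nearly orthogonal (Hall et al., 2005), and points of small norm become *hubs* that are close to many others (Radovanović et al., 2010). Assigning a price to each matched pair and comparing with a problem from which points have been removed are familiar devices in random matching (Aldous, 2001; Parisi & Wästlund, 2018). Lemma 4 uses Lindeberg's method with a smoothed maximum (Chatterjee, 2006; Chernozhukov et al., 2013).

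## 3 Main theoretical results

We start with the simpler result.

**Theorem 1** *Fix $\kappa\in(0,1)$ and $\alpha>0$ with $\alpha\ne1$. Let $N_0\to\infty$ and $d/N_0\to\infty$, let $\nu\in\mathbb R^d$ satisfy $\|\nu\|^2=\kappa/N_0$, and let*
$$D=\tfrac12\,\mathcal N\big(\nu,\tfrac{1+\kappa}{d}I\big)+\tfrac12\,\mathcal N\big(-\nu,\tfrac{1-\kappa}{d}I\big).$$
*Then*
$$N_0\big(E_2(\lfloor\alpha N_0\rfloor)-R^*\big)\longrightarrow\begin{cases}\kappa+1/\alpha,&\alpha<1,\\ 2/\alpha,&\alpha>1.\end{cases}$$

The limiting excess risk thus jumps by a factor $2/(1+\kappa)$ at $\alpha=1$, and this factor can be arbitrarily close to 2.

In Theorem 1, the distribution still determines where the rise occurs. The main results have no such parameter.

**Definition 1** (admissible law) A law $\mu$ on $\mathbb R$ is admissible if $\xi\sim\mu$ has mean 0 and variance 1, satisfies $\mathbb Ee^{s\xi}\le e^{Bs^2/2}$ for some $B$ and all $s$, and has $\operatorname{Var}(\xi^2)>0$. We then write
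$$\tau=\sqrt{\operatorname{Var}(\xi^2)/2},\qquad \sigma=\sqrt{\tau^2+1},\qquad r=\sqrt{\tau^2+2},\qquad \beta_*=2/r^2.$$

Since $k$-means commutes with shifts and rescaling, this covers every nondegenerate sub-Gaussian law except the fair two-point laws. The Gaussian has $\beta_*=2/3$, and the uniform law has $\beta_*=5/6$.

**Theorem 2** *Let $\mu$ be admissible and $D=\mu^{\otimes d}$. There is a $\beta_0\in(0,\beta_*)$, depending only on $\mu$, with the following property. For all $\beta_0\le\beta_1<\beta_2<\beta_*$, there are $c,\Lambda>0$ such that*
$$E_k\big(k+\lfloor k^{\beta_2}\rfloor\big)\ \ge\ E_k\big(k+\lfloor k^{\beta_1}\rfloor\big)+c\sqrt{d\log k}\tag{2}$$
*whenever $k\ge2$ and $\Lambda\log k\le d\le k^{1/\Lambda}$. For the standard Gaussian, (2) also holds in such a range with $\beta_1=0.65$, $\beta_2=0.666$ and $c=4\cdot10^{-4}$.*

So the standard Gaussian in every sufficiently high dimension is a counterexample for some $k$, and every sufficiently large $k$ has a standard Gaussian counterexample. For $d=\lceil\Lambda\log k\rceil$, (1) shows that the risk grows by a factor bounded away from 1.

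Theorem 2 follows from a formula for the curve. Define
$$\varphi(a,h)=2-2a^2-2h^2,\qquad F(a,h)=\frac{\tau a-h}{2}+\sqrt{\varphi(a,h)},$$
$$\mathcal R_t=\{(a,h):\ \varphi(a,h)\ge0,\ \ \tau a+h\ge t,\ \ h\ge r-t\}.$$
Let $G(\beta)$ be the maximum of $F$ over $\mathcal R_t$ for $t=\sigma\sqrt{1-\beta/2}$.

**Theorem 3** *Let $\mu$ be admissible, $D=\mu^{\otimes d}$ and $0<\beta<\beta_*$. Along any sequence of pairs $(k,d)$ with $k\to\infty$, $d/\log k\to\infty$ and $\log d/\log k\to0$,*
$$E_k\big(k+\lfloor k^\beta\rfloor\big)=\tfrac32d-2\sqrt{d\log k}\,\big(G(\beta)+o(1)\big).$$
*There is a $\beta_0\in(0,\beta_*)$ such that $G$ is strictly increasing on $(0,\beta_0]$ and strictly decreasing on $[\beta_0,\beta_*)$. For the standard Gaussian,*
$$G(\beta)=\frac v2+\sqrt{\beta-v^2},\qquad v=\min\Big\{\sqrt{\beta/5},\ 3\sqrt{2-\beta}-2\sqrt3\Big\}.\tag{3}$$

### 3.1 Proof of Theorem 1

*Proof* Write $x=y\nu+z$, where $y=\pm1$ is the component and $z$ is the noise. Set
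$$Q(m)=\tfrac12\sum_{y=\pm1}\min_j\|m_j-y\nu\|^2.$$
We have $\mathbb E\|z\|^2=1$. For $\eta\in(0,1]$ and $b\neq0$, we also have $2\langle z,b\rangle\le\eta\|b\|^2+\langle z,b/\|b\|\rangle^2/\eta$. Applying this to the two vectors $b=m_j-y\nu$ gives
$$(1-\eta)Q(m)-\frac{4}{\eta d}\le R_D(m)-1\le Q(m).$$
In particular, $1-4/d\le R^*\le1$. With $N=\lfloor\alpha N_0\rfloor$, it therefore suffices to show that $N\,\mathbb EQ(A_2(S_N))$ tends to $1+\alpha\kappa$ if $\alpha<1$ and to 2 if $\alpha>1$.

Let $Z$ be the matrix with rows $z_1,\dots,z_N$. The singular values of an $N\times d$ standard Gaussian matrix, $N\le d$, are within $\sqrt N+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). In operator norm, it follows that
$$\|ZZ^\top-I-\kappa\operatorname{diag}(y_i)\|=o(1),\qquad \mathbb E\|Z\|^4=O(1).$$
Here and below in this proof, $o(1)$ is meant in probability. Also, $\mathbb E\|Z\nu\|^2=O(1/d)$, so $\sqrt N\|Z\nu\|=o(1)$. Hence, uniformly over clusters of size $pN$ with centroid $\bar x$ and mean label $\bar y$,
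$$pN\|\bar x-b\nu\|^2=\alpha\kappa p(\bar y-b)^2+1+\kappa\bar y+o(1),\qquad b\in\{-1,0,1\}.\tag{4}$$

An optimal partition maximizes $\sum_jp_jN\|\bar x_j\|^2$. Order its clusters so that $\bar y_1\ge\bar y_2$, and put $u=\bar y_1$ and $v=-\bar y_2$. The overall mean label is $p_1u-p_2v=o(1)$. Thus $u,v\ge-o(1)$ and $p_1u^2+p_2v^2=uv+o(1)$. By (4), the objective equals
$$2+\kappa(\alpha uv+u-v)+o(1).$$
On $[0,1]^2$, its leading part has the unique maximizer $(1,0)$ if $\alpha<1$, and $(1,1)$ if $\alpha>1$. The first is approached by isolating one point with label 1, and the second is attained by the true partition. So the optimal $(u,v)$ converges in probability to this maximizer.

If $\alpha<1$, then $p_1\to0$. By (4), the second mean is the closer one to both $\pm\nu$, and $NQ\to1+\alpha\kappa$. If $\alpha>1$, then $p_1\to1/2$, and (4) gives
$$NQ\to\tfrac12\min\{2+2\kappa,\ 4\alpha\kappa+2-2\kappa\}+\tfrac12(2-2\kappa)=2.$$
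Finally, considering the larger cluster gives $NQ\le8N\|\nu\|^2+4\|Z\|^2$. This is bounded in $L^2$, so the expectations converge as well. □

## 4 Proofs of Theorems 2 and 3

We first describe the mechanism. With $N=k+n$ points, $k$-means must make $n$ merges. In our range, it forms $n$ pairs and leaves all other points alone. A test point is then closest to the midpoint of some pair.

Pairs of hubs are particularly useful at test time, because their midpoints have small norm. As $n$ grows, however, it becomes profitable to split such a pair and give each hub a partner of its own. Only hub pairs with a sufficiently large inner product survive, and these have midpoints of larger norm. This is the origin of the constraint $h\ge r-t$, which tightens as data are added. Close to $\beta_*$, the resulting loss exceeds the benefit of having more pairs.

Section 4.1 rewrites the objective, Section 4.2 proves six lemmas, and Section 4.3 combines them.

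### 4.1 A weighted partition problem

Fix $\mu$, $\beta$ and a sequence $(k,d)$ as in Theorem 3. Put
$$n=\lfloor k^\beta\rfloor,\quad N=k+n,\quad U=2\sqrt{d\log k},\quad t=\sigma\sqrt{1-\beta/2},\quad t_*=\sigma^2/r.$$
Then $U=o(d)$ and $t_*<t<\sigma$. We call an event *likely* if it fails with probability at most $k^{-\gamma}$ for some $\gamma>0$ and all large $k$.

Let $x_0$ be an independent test point. Define $a_i$ and $h_{ij}$ by
$$\|x_i\|^2=d-\tau Ua_i,\qquad\langle x_i,x_j\rangle=Uh_{ij}\quad(i\ne j).$$
For a set $C$ of at least two training indices, let $a(C)$ be the average of $a_i$ over its members and $h(C)$ the average of $h_{ij}$ over its pairs. Its *weight* is $w(C)=\tau a(C)+h(C)$, and we write $w_{ij}=w(\{i,j\})$.

Since $\|x_i-x_j\|^2=2(d-Uw_{ij})$, the sum of squares of $C$ is $(|C|-1)(d-Uw(C))$. Every partition into $k$ clusters has $\sum_C(|C|-1)=n$. A partition is therefore optimal exactly when it maximizes
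$$W=\sum_{C:\,|C|\ge2}(|C|-1)\,w(C).$$
Its nonsingleton clusters contain at most $2n$ points.

The *type* of a tuple of $s$ distinct indices is the vector of its $a_i$ and $h_{ij}$. The *rate* of a type is $I=\sum_ia_i^2+2\sum_{i<j}h_{ij}^2$. For a set $C$ of size $s$, Jensen's inequality gives
$$I\ge s\big(a(C)^2+(s-1)h(C)^2\big).\tag{5}$$

Finally, a family of vectors $u_l\in\mathbb R^d$ is *$(\delta,K)$-regular* if $|\langle u_l,u_{l'}\rangle-d\,\mathbf 1_{l=l'}|\le\delta d$ for all $l,l'$, and every $u_l$ is within distance $\delta\sqrt d$ of $[-K,K]^d$.

### 4.2 Six preparatory lemmas

Lemma 1 analyzes the variational problem. Lemmas 2–5 supply the probabilistic estimates, and Lemma 6 describes the optimal partitions.

**Lemma 1** *For $t\in[t_*,\sigma]$, let $g(t)=\max_{\mathcal R_t}F$.*

1. *The maximum is attained on the line $\tau a+h=t$.*
2. *If $t_*<t<\sigma$, then $g(t)$ is the supremum of $F$ over $\mathcal O_t=\{\varphi>0,\ \tau a+h>t,\ \tau a+r<2t\}$.*
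3. *The function $g$ is strictly concave and has its maximum in $(t_*,\sigma)$.*

*Proof* The point $p_t=(\tau,1)\,t/\sigma^2$ lies in $\mathcal R_t$. Throughout $\mathcal R_t$ we have $h\ge r-t>0$, so lowering $h$ raises $F$. A maximizer with $\tau a+h>t$ would therefore have $h=r-t$, and hence $\tau a>2t-r\ge\tau^2/r$. But for $a>\tau/r$ we have $\varphi<4/r^2$ and
$$\partial_aF=\tau/2-2a/\sqrt\varphi<0.$$
Lowering $a$ would then raise $F$, a contradiction. This proves the first claim and shows that the maximizer satisfies $\tau a+r\le2t$.

For $t_*<t<\sigma$, we have $\tau^2t/\sigma^2+r<2t$, so $(1+\eta)p_t\in\mathcal O_t$ for small $\eta>0$. Moving from the maximizer toward this point leads into $\mathcal O_t\subset\mathcal R_t$. This proves the second claim.

The function $F$ is strictly concave, the constraints are jointly convex in $(a,h,t)$, and different values of $t$ have different maximizers. Thus $g$ is strictly concave. By compactness, it attains its maximum, and it remains to exclude the endpoints.

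At $t=t_*$, the feasible part of the line has $a\le\tau/r$. Both $\tau a-h$ and $\varphi$ are largest there at $p_{t_*}=(\tau,1)/r$. Hence
$$g(t_*)=\frac{\tau^2-1}{2r}+\frac{\sqrt2}{r}.$$
For $t$ slightly larger than $t_*$, the corner $q_t=((2t-r)/\tau,\ r-t)$ lies in $\mathcal R_t$. Moreover, $q_{t_*}=p_{t_*}$ and
$$\frac{d}{dt}F(q_t)\Big|_{t=t_*}=\frac32+\frac{-8/r+4/r}{2\sqrt2/r}=\frac32-\sqrt2>0.\tag{6}$$
So the maximum is not at $t_*$. Finally, $\mathcal R_\sigma=\{p_\sigma\}$, which gives
$$g(\sigma)-g(t_*)=\frac{\tau^2-1}{2\sigma r(\sigma+r)}-\frac{\sqrt2}{r}<0.\qquad\square$$

**Lemma 2** *Fix $s$ and a Borel set $\Gamma$ of types of $s$-tuples.*

1. *A given tuple has type in $\Gamma$ with probability at least $k^{-\inf_{\Gamma^\circ}I-o(1)}$ and at most $k^{-\inf_{\overline\Gamma}I+o(1)}$.*
2. *If $I\ge I_0$ on $\Gamma$ and $\eta>0$, it is likely that at most $k^{s-I_0+\eta}$ tuples have type in $\Gamma$. If $I_0>s$, it is likely that none do.*
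3. *It is likely that all $|a_i|$ and $|h_{ij}|$ are at most 2. For every $\delta>0$, there is a $K$ such that $x_0,\dots,x_N$ is likely to be $(\delta,K)$-regular.*
4. *$\mathbb E\max_{0\le i\le N}\|x_i\|^4=O(d^2)$.*

*Proof* We use the moderate deviation principle (Dembo & Zeitouni, 1998, Theorem 3.7.1). Suppose that $Y_1,Y_2,\dots$ are i.i.d. centered vectors with identity covariance and a moment generating function that is finite near zero. If $b\to\infty$ and $b=o(\sqrt d)$, then $(Y_1+\dots+Y_d)/(b\sqrt d)$ satisfies the large deviation principle with speed $b^2$ and rate function $\|\cdot\|^2/2$.

Let $Y_\ell$ have entries $(1-x_{i\ell}^2)/(\sqrt2\tau)$ and $x_{i\ell}x_{j\ell}$, for indices $i<j$ in the tuple. These entries are uncorrelated, have unit variance and are sub-exponential. With $b=\sqrt{2\log k}$, the normalized sum has entries $a_i$ and $\sqrt2h_{ij}$. This gives the first claim, since it suffices to verify it along subsequences on which $d$ is strictly increasing.

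Markov's inequality gives the second claim, which in turn gives the bounds on $a_i$ and $h_{ij}$. Since $U=o(d)$, these imply the inner product condition for regularity. Choose $K$ with $\mathbb E(|\xi|-K)_+^2<\delta^2$. By Chernoff's bound, $x_i$ is farther than $\delta\sqrt d$ from the cube with probability $e^{-\Omega(d)}$. This is smaller than every fixed power of $1/k$, so a union bound proves the third claim.

Likewise, $\mathbb P(\|x_i\|^2>2d)=e^{-\Omega(d)}$. The last claim follows by applying Cauchy–Schwarz to each term in
$$\max_i\|x_i\|^4\le4d^2+\sum_i\|x_i\|^4\,\mathbf 1_{\|x_i\|^2>2d}.\qquad\square$$

Call a training pair $\{i,j\}$ *$u$-isolated* if $w_{il}<u$ and $w_{jl}<u$ for every other training index $l$. Distinct $u$-isolated pairs of weight at least $u$ are disjoint.

**Lemma 3** *Suppose that $\varphi=\varphi(a,h)>0$ and $\tau a+r<2u$. For every $\eta>0$, it is likely that at least $k^{\varphi-\eta}$ pairs $\{i,j\}$ are $u$-isolated and satisfy $|a_i-a|,|a_j-a|,|h_{ij}-h|\le\eta$.*

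*Proof* Let $Z$ count the pairs that satisfy the three inequalities with a small $\eta'<\eta$ in place of $\eta$. Lemma 2 gives $\mathbb EZ\ge k^{\varphi-o(1)}$. Disjoint pairs are independent, so
$$\operatorname{Var}Z\le\mathbb EZ+k^{3-3a^2-4h^2+O(\eta')}=\mathbb EZ+k^{2\varphi-(1-a^2)+O(\eta')}.$$
As $a^2<1$, Chebyshev's inequality shows that $Z\ge k^{\varphi-\eta'}$ is likely, provided that $\eta'$ is small enough.

Suppose that a counted pair $\{i,j\}$ has $w_{il}\ge u$ for another index $l$. Then
$$\tau a_l/2+h_{il}\ge u-\tau(a+\eta')/2\ge\sqrt{1+\gamma}\;r/2$$
for some $\gamma>0$ that does not depend on the sufficiently small $\eta'$. Cauchy–Schwarz yields $a_l^2+2h_{il}^2\ge1+\gamma$. By Lemma 2, it is likely that there are at most $k^{\varphi-\gamma+O(\eta')}$ such triples. For small $\eta'$, discarding the affected pairs leaves at least $k^{\varphi-\eta}$. □

The next lemma provides failure probabilities small enough for a union bound over all small clusters.

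**Lemma 4** *For all $\theta,\varepsilon,q>0$, there is a $\delta>0$ such that the following holds for every $K$ and all large $k$. If $u_1,\dots,u_M$ is any deterministic $(\delta,K)$-regular family with $M=\lceil k^\theta\rceil$, and $x\sim D$, then*
$$\mathbb P\Big(\max_l\langle x,u_l\rangle<U\big(\sqrt{\theta/2}-\varepsilon\big)\Big)\le k^{-q}.$$

*Proof* We may assume that $\varepsilon<\sqrt{\theta/2}$ and $\delta<1/8$. Let $v_l$ be the projection of $u_l$ onto $[-K,K]^d$. Then $|\langle v_l,v_{l'}\rangle-d\,\mathbf 1_{l=l'}|\le4\delta d$. The sub-Gaussian assumption gives
$$\mathbb P\big(\langle x,v_l-u_l\rangle\ge\varepsilon U/4\big)\le k^{-\varepsilon^2/(8B\delta^2)}.$$
For small $\delta$, the sum over $l$ is at most $k^{-q}/2$. Put $T(x)=\max_l\langle x,v_l\rangle/U$ and $y=\sqrt{\theta/2}-3\varepsilon/4$. It suffices to prove that $\mathbb P(T(x)\le y)\le k^{-q}/2$.

We first consider a standard Gaussian vector $x'$. Put
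$$q'=q+\theta+1,\quad L=\sqrt{2\theta\log k},\quad\varepsilon'=\varepsilon/\sqrt{2\theta},\quad\varrho=4\delta/(1-4\delta).$$
The variables $\langle x',v_l\rangle/\|v_l\|$ have correlations at most $\varrho$. By Slepian's (1962) inequality, raising the correlations of standard normal variables can only raise the probability that all lie below a given level. With independent standard normals $Z_0,\dots,Z_M$, we obtain
$$\mathbb P\big(T(x')\le y+\varepsilon/4\big)\le\mathbb P\Big(\sqrt\varrho\,Z_0+\sqrt{1-\varrho}\,\max_{l\ge1}Z_l\le\frac{(1-\varepsilon')L}{\sqrt{1-4\delta}}\Big).$$
For small $\delta$, the last event forces $\sqrt\varrho Z_0\le-\varepsilon'L/4$ or $\max_{l\geq1}Z_l\le(1-\varepsilon'/2)L$. These have probabilities at most $k^{-\varepsilon'^2\theta/(16\varrho)}$ and $\exp(-k^{\Omega(1)})$, respectively. For small $\delta$ and large $k$, their sum is at most $k^{-q'}$.

To pass from $x'$ to $x$, put $p=4q'/\varepsilon$ and
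$$f(x)=\Big(1+\sum_lk^{\,p(\langle x,v_l\rangle/U-y)}\Big)^{-1}.$$
Then $\mathbb Ef(x')\le2k^{-q'}$, and $f(x)\ge1/(M+1)$ whenever $T(x)\le y$.

Fix all coordinates but one, and call the remaining one $z$. The function $\psi=1/f$ is a positive combination of exponentials $e^{cz}$ with $|c|\le\omega$, where
$$\omega=Kp\log k/U=O\big(\sqrt{\log k/d}\big)\to0.$$
Thus $|\psi^{(j)}|\le\omega^j\psi$, which implies
$$|f''|\le3\omega^2f,\qquad|f'''|\le13\omega^3f,\qquad f(z)\le e^{\omega|z|}f(0).$$
Whether $z$ has law $\mu$ or is standard normal, Taylor's formula gives
$$\mathbb Ef(z)=f(0)+\tfrac12f''(0)+O(\omega^3)f(0).$$
The two expectations therefore have ratio $1+O(\omega^3)$, uniformly in the other coordinates. Replacing all $d$ coordinates in turn costs a factor $e^{O(d\omega^3)}=k^{o(1)}$. Hence
$$\mathbb P(T(x)\le y)\le2(M+1)k^{-q'+o(1)}\le k^{-q}/2.\qquad\square$$

Let $s_0=\lceil r^2\rceil+1$. For every set $C$ of training indices with $2\le|C|<s_0$, fix an optimal partition $\Pi_C$ of the remaining indices into $k-1$ clusters. We choose it using only the training points outside $C$. If $C$ is a cluster of some optimal partition, then $\{C\}\cup\Pi_C$ is optimal too.

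**Lemma 5** *For every $\varepsilon>0$, the following is likely. For every $C$ with $2\le|C|<s_0$, there are distinct singletons $l(i)$ of $\Pi_C$, one for each $i\in C$, such that*
$$w_{i,l(i)}\ge\tau a_i/2+r/2-\varepsilon.$$

*Proof* Choose $\beta<\theta<\theta'<\beta_*$ with $\sqrt{\theta/2}\ge1/r-\varepsilon/2$. Take $\delta$ from Lemma 4 for $(\theta,\varepsilon/2,s_0)$, and $K$ from Lemma 2.

Let $\mathcal A_C$ be the event that the training points outside $C$ are $(\delta,K)$-regular and that at least $k^{\theta'}$ of them have $a_l\ge\tau/r$. The total number of indices with $a_l\ge\tau/r$ is binomial, with mean $k^{1-\tau^2/r^2+o(1)}=k^{\beta_*+o(1)}$. Thus the intersection of all the events $\mathcal A_C$ is likely.

Condition on the points outside $C$, and suppose that $\mathcal A_C$ holds. At least $k^{\theta'}-2n$ singletons of $\Pi_C$ have $a_l\ge\tau/r$. Assign to the members of $C$ disjoint groups of $\lceil k^\theta\rceil$ such singletons. These groups are independent of the points in $C$.

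By Lemma 4, with probability at least $1-k^{-s_0}$, the group of $i$ contains an $l$ with $h_{il}\ge1/r-\varepsilon$. For this $l$,
$$w_{il}\ge\frac{\tau a_i}2+\frac{\tau^2}{2r}+\frac1r-\varepsilon=\frac{\tau a_i}2+\frac r2-\varepsilon.$$
A union bound over the $O(k^{s_0-1})$ choices of $(C,i)$ finishes the proof. □

**Lemma 6** *For every sufficiently small $\varepsilon>0$, it is likely that every optimal partition has the following properties.*

1. *It consists of $n$ pairs and $k-n$ singletons.*
2. *Each of its pairs satisfies $w_{ij}\ge t-\varepsilon$ and $h_{ij}\ge r-t-3\varepsilon$.*
3. *It contains every $(t-\varepsilon)$-isolated pair of weight at least $t+\varepsilon$.*

*Proof* The function $\chi(\lambda)=\frac12\sqrt{(1+\lambda)^2\tau^2+2}$ has $\chi(0)=r/2$ and $\chi'(0)=t_*-r/2$. Since $t>t_*$, we can fix $\lambda\in(0,1)$ with $\chi(\lambda)<(1-\lambda)r/2+\lambda t$. For small $\varepsilon$, the following four events are likely.

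(a) *There are $3n$ disjoint pairs of weight at least $t-\varepsilon$.* Apply Lemma 3 with $u=t-\varepsilon$, $(a,h)=(\tau,1)(t-\varepsilon/2)/\sigma^2$ and small $\eta$. This point has $\varphi>\beta$. It satisfies $\tau a+r<2u$ for small $\varepsilon$, because $t>t_*$.

(b) *At most $n-2$ pairs have weight at least $t+\varepsilon$.* By (5) and Cauchy–Schwarz, such a pair has $I\ge2(t+\varepsilon)^2/\sigma^2>2-\beta$. Lemma 2 applies.

(c) *No set of size $s_0$ has weight at least $t-\varepsilon$.* We have $\tau^2+1/(s_0-1)\le\tau^2+1/r^2=t_*^2$. By (5) and Cauchy–Schwarz, such a set has $I\ge s_0(t-\varepsilon)^2/t_*^2>s_0$.

(d) *No set $C$ of size three satisfies*
$$\tfrac{1+\lambda}{2}\tau a(C)+h(C)\ge(1-\lambda)r/2+\lambda t-\varepsilon.\tag{7}$$
The left side is at most $\chi(\lambda)\sqrt{a(C)^2+2h(C)^2}$. By (5) and the choice of $\lambda$, such a set has rate at least a constant greater than 3.

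Assume these events and the conclusion of Lemma 5. The rest of the proof is deterministic. Each exchange below preserves the number of clusters.

Let $C$ be a cluster of size $s\ge2$ in an optimal partition. At least $n$ of the pairs in (a) consist of two singletons of that partition. We can dissolve $C$ and form $s-1\le n$ of these pairs instead. Optimality gives
$$w(C)=\tau a(C)+h(C)\ge t-\varepsilon.\tag{8}$$
If $s\ge s_0$, averaging over the subsets of $C$ of size $s_0$ contradicts (c). Thus $s<s_0$.

Suppose that $s\ge3$. In the optimal partition $\{C\}\cup\Pi_C$, dissolve $C$ and pair its $s-1$ members with the largest $a_i$ with their partners $l(i)$. These members have average $a_i$ at least $a(C)$. Optimality gives $w(C)\ge\tau a(C)/2+r/2-\varepsilon$, that is,
$$\tau a(C)/2+h(C)\ge r/2-\varepsilon.\tag{9}$$
Adding $\lambda$ times (8) to $1-\lambda$ times (9) shows that $C$ satisfies (7). By averaging, so does one of its subsets of size three, contradicting (d). This proves the first property. By (b), every optimal partition then contains at least two pairs of weight less than $t+\varepsilon$.

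Now let $C=\{i,j\}$ be a pair of an optimal partition. Choose a pair $C'$ in $\Pi_C$ with $w(C')<t+\varepsilon$. Replacing $C$ and $C'$ by $\{i,l(i)\}$ and $\{j,l(j)\}$ cannot increase $W$. Therefore
$$\tau a(C)+h_{ij}+t+\varepsilon\ge\tau a(C)+r-2\varepsilon.$$
Together with (8), this proves the second property.

Finally, suppose that an optimal partition omits a $(t-\varepsilon)$-isolated pair of weight at least $t+\varepsilon$. By (8), both members of that pair are singletons. Forming the pair and dissolving one of weight less than $t+\varepsilon$ increases $W$, a contradiction. □

### 4.3 Finalizing the proofs

*Proof of Theorem 3* Put
$$Y=\min_{m\in A_k(S_N)}\big(\|m\|^2-2\langle x_0,m\rangle\big),$$
so that $E_k(N)=d+\mathbb EY$. By Lemma 2, it is likely that all training points are distinct, so that Lemma 6 applies to the output of $A_k$.

On the same likely event, each singleton contributes $d-O(U)$ to the minimum. The midpoint of a pair $C=\{i,j\}$ contributes $d/2-UV(C)$, where
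$$V(C)=\frac{\tau a(C)-h(C)}2+z(C),\qquad z(C)=h_{0i}+h_{0j}.$$
As $U=o(d)$, it is likely that $Y=d/2-UV$, where $V$ is the largest $V(C)$ among the pairs of the partition. Fix $\zeta>0$. We show that $|V-G(\beta)|\le\zeta$ is likely.

For the upper bound, the triple $(0,i,j)$ has rate at least $2a(C)^2+2h(C)^2+z(C)^2$. By Lemma 2 and a union bound over fewer than $N^2$ pairs, it is likely that this expression is at most $2+\varepsilon$ for all pairs. Lemma 6 then bounds $V$ by the maximum of $(\tau a-h)/2+z$ subject to
$$2a^2+2h^2+z^2\le2+\varepsilon,\qquad\tau a+h\ge t-\varepsilon,\qquad h\ge r-t-3\varepsilon.$$
By compactness, this maximum tends to $G(\beta)$ as $\varepsilon\downarrow0$.

For the lower bound, Lemma 1 provides $(a,h)\in\mathcal O_t$ with $F(a,h)>G(\beta)-\zeta/2$. Choose $\varepsilon$ so small that Lemma 6 applies, $\tau a+h>t+2\varepsilon$ and $\tau a+r<2(t-\varepsilon)$. Apply Lemma 3 with $u=t-\varepsilon$ and a small $\eta$, and put $\theta=\varphi(a,h)-\eta>0$. It is likely that this yields at least $k^\theta$ isolated pairs of weight at least $t+\varepsilon$, with $a(C)$ and $h(C)$ within $\eta$ of $a$ and $h$. By Lemma 6, all of them are clusters.

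These pairs are disjoint. By Lemma 2, for every $\delta>0$ there is a $K$ such that their vectors $u_C=(x_i+x_j)/\sqrt2$ are likely to be $(\delta,K)$-regular. Condition on the training sample and apply Lemma 4 to $x_0$. It is likely that one of the pairs has
$$z(C)=\sqrt2\,\langle x_0,u_C\rangle/U\ge\sqrt\theta-\eta.$$
For small $\eta$, this gives $V\ge F(a,h)-\zeta/2\ge G(\beta)-\zeta$.

We have shown that $|Y-d/2+UG(\beta)|\le\zeta U$ outside an event of probability at most $k^{-\gamma}$, for some $\gamma>0$. Since every mean is a centroid, we always have $|Y|\le3\max_{0\le i\le N}\|x_i\|^2$. By Lemma 2 and Cauchy–Schwarz, the exceptional event contributes $O(dk^{-\gamma/2})=o(1)$ to the expectation. As $\zeta$ was arbitrary, the asymptotic formula follows.

The map $\beta\mapsto\sigma\sqrt{1-\beta/2}$ is a decreasing bijection from $(0,\beta_*)$ to $(t_*,\sigma)$. The shape of $G$ therefore follows from the third part of Lemma 1.

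For the Gaussian, $\tau=1$ and $t=\sqrt{2-\beta}$. On the line $a+h=t$, put $v=a-h$. Then $F=v/2+\sqrt{\beta-v^2}$, and the constraint $h\ge\sqrt3-t$ becomes $v\le3t-2\sqrt3$. Maximizing over $v$ gives (3). □

*Proof of Theorem 2* Take $\beta_0$ from Theorem 3, and take any $c$ with $0<c<2(G(\beta_1)-G(\beta_2))$. If no $\Lambda$ worked, then for every integer $j\ge1$ there would be a pair $(k_j,d_j)$ that violates (2), with $k_j\ge2$ and $j\log k_j\le d_j\le k_j^{1/j}$. This sequence satisfies the hypotheses of Theorem 3. Applying that theorem at $\beta_1$ and $\beta_2$ gives a contradiction.

For the Gaussian, (3) yields $G(0.65)>0.816728$ and $G(0.666)<0.816521$. The same argument therefore applies with $c=4\cdot10^{-4}$. □

## 5 Discussion and conclusion

For large $k$ and suitable $d$, the learning curve of $k$-means on the standard Gaussian shows a form of double descent. The training error first becomes positive at $N=k+1$. By Theorem 3, the test risk falls for a while and then rises as $N-k$ approaches $k^{2/3}$. It must eventually fall again, from about $3d/2$ to $R^*\le d$. Indeed, the risk converges almost surely to $R^*$ (Pollard, 1982) and is uniformly integrable by (1).

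No assumption satisfied by all standard Gaussians can thus guarantee monotonicity for every $k$ and $N$. Nor is the effect peculiar to Gaussians: the decisive derivative in (6) equals $3/2-\sqrt2$ for every admissible feature law.

The results have limits. The constant $c$ is small, our argument gives no numerical value for $\Lambda$, and the rise in Theorem 2 occurs where $N/k$ is close to 1. That theorem rules out global monotonicity for all large $k$, in dimension of order $\log k$, but it does not address weak monotonicity. Theorem 1 concerns $k=2$ and large $N$, but it needs a mixture scaled to the sample size, and the near doubling applies to the excess risk only. We do not know whether 2-means is monotonic on every single Gaussian.

Finally, the rise in Theorem 2 comes from exchanges that an exact optimizer is obliged to make. A greedy agglomerative method never undoes a merge. It would be interesting to know whether such a method is monotonic in the same range. This would give a concrete instance of the suggestion by Loog et al. (2023) that imperfect optimization may help monotonicity.
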